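\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks[1]

\title{Gradient Flow Carries Gaussian-Initialized IQP Born Machines into a Barren Plateau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Born machines built from Instantaneous Quantum Polynomial (IQP) circuits can have large Maximum Mean Discrepancy (MMD) gradients at a Gaussian initialization whose variance is inverse to the light cone size. We ask where those gradients lead. For the all-to-all circuit on $n$ qubits and three classes of targets, we prove that gradient flow only magnifies the initial random angles. At time $t$ their effective variance is of order $(\ln t)/n$, so training itself produces the barren plateau that the initialization was chosen to avoid. For every target with balanced bits, the model stays worse than the uniform distribution for time $\exp(\Omega(n^{1/4}))$. If the bits are also pairwise independent, this lasts for time $\exp(\Omega(n/\ln n))$. If every target bit is biased towards $1$, the first model bit reaches probability $1/2$ at time $\exp((1+o(1))\,n/(8\ln n))$. This includes the target consisting of the single string $1^n$. For biased product targets, dividing the learning rate of the two-qubit gates by the light cone size reduces the same time to $O(\ln n)$.
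\end{abstract}

\section{Introduction}
A Quantum Circuit Born Machine (QCBM) generates data by measuring a parameterized state \cite{liu}. IQP circuits are a popular choice of ansatz. They are believed to be hard to sample classically \cite{bremner}, while their MMD loss is an average over parities that a classical computer can estimate and optimize \cite{rudolph,recio}.

With uniformly random angles, the all-to-all IQP circuit has a barren plateau \cite{mcclean,shen,lerch}. The usual remedy is to start from small angles. Lerch et al.\ \cite{lerch} prove variance lower bounds near the identity and near other centers, and Lee and Kim \cite{lee} do so for mixtures of IQP circuits. De Luca, Sharma and Shrivastava \cite{deluca} treat Gaussian angles of variance $\sigma_\theta^2$. Their bound decays with $\sigma_\theta^2|\Gamma(a)|$, where $\Gamma(a)$ is the reverse light cone of a parity. They interpret $|\Gamma(a)|$ as a quantum fan-in and obtain an analog of Xavier initialization \cite{glorot}. They also observe that a data-independent term in the bound survives when the target parities vanish, so that such targets need not be harder to train.

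All of these guarantees concern the starting point. Mhiri et al.\ \cite{mhiri} stress that gradients are needed along a whole trajectory, and poor local minima are known to be common in other variational landscapes \cite{anschuetz,nemkov}. The closest earlier observations are numerical. Sack et al.\ \cite{sack} see a variational eigensolver enter a weak barren plateau when its steps are too large, and avoid this with smaller steps. Lerch et al.\ \cite{lerch} find that IQP models train worse from the identity than from a data-dependent point. We know of no earlier rigorous description of the trajectory of a dense IQP-QCBM from a Gaussian initialization.

This work asks where the gradient secured by the fan-in rule leads, and follows the flow for a nearly exponential time. The failure we find occurs with exact gradients and infinitesimal steps, on targets that the circuit represents exactly and that are trivial to learn by other means. Our results are:
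\begin{itemize}
\item Training inflates the initialization. Up to lower order terms, it multiplies the sines of all two-qubit angles by one common factor (Theorem~\ref{thm:inflate}).
\item The flow reaches a barren plateau before it has matched the loss of the uniform distribution. There the gradient is negligible for every target at once (Theorem~\ref{thm:plateau}).
\item For biased targets, the time at which the first marginal reaches $1/2$ has matching upper and lower bounds, including the constant in the exponent (Theorem~\ref{thm:time}).
\item For biased product targets, applying the fan-in rule to the learning rate makes this time logarithmic (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Preliminaries and Mathematical Setup}
We identify a mask $a\in\{0,1\}^n$ with a subset of $[n]$. ``With high probability'' means with probability tending to $1$ over the initialization as $n\to\infty$.

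\subsection{The All-to-All IQP Born Machine}
The model $q_\theta$ is the output distribution of
\[
H^{\otimes n}\exp\Big(-\mathrm{i}\sum_{i}\theta_{i0}Z_i-\mathrm{i}\sum_{1\le k<i}\theta_{ik}Z_iZ_k\Big)H^{\otimes n}|0\rangle^{\otimes n}.
\]
The reverse light cone $\Gamma(a)$ consists of the gates that meet $a$ in exactly one qubit. Thus $|\Gamma(\{i\})|=n$ and $\max_a|\Gamma(a)|=\Theta(n^2)$.

Put $\phi_{ik}=\phi_{ki}=2\theta_{ik}$ and $\phi_{ii}=0$. The parity $f_a=\langle Z_a\rangle_{q_\theta}$ is the average of $\cos(\sum_{j\in a,k\notin a}z_jz_k\phi_{jk})$ over uniform signs, with $z_0=1$ \cite{recio}. Averaging over the signs outside $a$ gives the product form familiar from Ising dynamics \cite{fossfeig}:
\begin{equation}\label{eq:f}
f_a=\E_{z\in\{\pm1\}^a}\Psi_a,\qquad \Psi_a=\prod_{k\in\{0,\dots,n\}\setminus a}\cos y_k,\qquad y_k=\sum_{j\in a}z_j\phi_{jk}.
\end{equation}
In particular, bit $i$ equals $1$ with probability $(1-u_i)/2$, where $u_i:=\prod_k\cos\phi_{ik}$.

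\subsection{MMD Loss and Gradient Flow}
For a target $p$, write $\pi_a=\langle Z_a\rangle_p$ and $\pi_i=\pi_{\{i\}}$. The Gaussian kernel of bandwidth $\sigma$ gives the loss
\[
\C_p(\theta)=\sum_aP_\sigma(a)(f_a-\pi_a)^2,\qquad P_\sigma(a)=\frac{w^{|a|}}{(1+w)^n},\qquad w=\tanh\frac1{4\sigma^2}.
\]
Let $\C_p^{\rm unif}$ be the loss of the uniform distribution, and let $P_1=P_\sigma(\{1\})$. Then
\[
\C_p=\C_p^{\rm unif}+2P_1F,\qquad F=\sum_{a\ne\emptyset}w^{|a|-1}\big(\tfrac12f_a^2-\pi_af_a\big).
\]
We study the flow
\begin{equation}\label{eq:flow}
\dot\theta=-\frac1{8P_1}\nabla_\theta\C_p,\qquad\text{that is,}\qquad\dot\phi=-\nabla_\phi F.
\end{equation}
Every positive scalar learning rate schedule follows the same curve. In our setting $P_1<1/n$, so the flow with learning rate $1$ is slower than \eqref{eq:flow}.

\subsection{Targets and Initialization}
Fix constants $A\ge2$ and $\kappa,\delta\in(0,1)$. We consider three classes of targets, each with an exponent $\nu$ and a horizon $T_*$. The constant $c_*>0$ depends only on $A$.
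\begin{center}
\begin{tabular}{llcl}
Class & Condition & $\nu$ & $\ln T_*$\\\hline
I (biased) & $\pi_i\le-\kappa$ for all $i$ & $1$ & $(1-\delta)n/(8\ln n)$\\
II (pairwise uniform) & $\pi_a=0$ for $|a|=1,2$ & $2$ & $(1-\delta)n/(4\ln n)$\\
III (balanced) & $\pi_i=0$ for all $i$ & $2$ & $c_*n^{1/4}$
\end{tabular}
\end{center}
All other parities are unrestricted.

\begin{definition}[Standing Assumptions]\label{def:ass}
The target lies in one of the three classes, and $\sigma^2\ge n/3$, so that $nw\le3/4$. The initial angles are $\theta_{ik}(0)=\sigma_\theta g_{ik}$ with independent standard Gaussians $g_{ik}=g_{ki}$, and $n^{-A}\le\sigma_\theta^2\le A/n$. At least one of the following holds:
\begin{enumerate}
\item $\sigma_\theta^2\ge1/(An)$;
\item $p$ is invariant under a transitive group of permutations of the bits;
\item all $\pi_i$ are equal and $\sigma^2\ge n\ln n$.
\end{enumerate}
\end{definition}
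Option 1 is the fan-in rule for low-weight parities, and it covers every target in the three classes. The prescription of \cite{deluca} is $\sigma=\Omega(n)$ with $\sigma_\theta^2$ of order $1/\max_a|\Gamma(a)|$. At zero mean, option 3 covers it for every target in classes II and III, and for $1^n$.

\section{Main Results: Trajectory and Training Time}
All four theorems are stated under Definition~\ref{def:ass}. Their proofs are in the appendix.

\subsection{Variance Inflation}
\begin{theorem}[Training Rescales the Initialization]\label{thm:inflate}
With high probability, uniformly over $n\le t\le T_*$ and all two-qubit gates,
\[
\sin2\theta_{ik}(t)=\sqrt{\frac{2\ln t}{\nu n}}\,\Big((1+o(1))\,g_{ik}+o(1)\Big).
\]
Throughout this period the one-qubit angles satisfy $|\theta_{i0}(t)|\le n^{-1/5}$.
\end{theorem}

To leading order, the trained angles depend on the data only through $\nu$. They are the original Gaussian draw with variance $\sigma_{\rm eff}^2=\ln t/(2\nu n)$. The fan-in rule is designed to keep the damping factor $\exp(-2\sigma_\theta^2|\Gamma(a)|)$ of \cite{deluca} constant. For a one-bit parity, training turns this factor into $t^{-1/\nu}$.

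The mechanism is visible in the one-bit terms of the loss, which give
\[
\frac{d}{dt}\sin\phi_{ik}=(\gamma_i+\gamma_k)\sin\phi_{ik},\qquad\gamma_i=(u_i-\pi_i)u_i.
\]
The loss asks for a smaller $u_i$. Rotating one gate would achieve this, but the gradient instead enlarges all $n$ angles in the light cone, each in proportion to its size. Multiplicative dynamics of this kind are known from diagonal linear networks \cite{woodworth}, and logarithmic norm growth from classification with exponential losses \cite{soudry}. The work here is to show that the exponentially many remaining parities do not disturb the mechanism before time $T_*$.

\subsection{The Barren Plateau Reached by Training}
\begin{theorem}[Self-Induced Barren Plateau]\label{thm:plateau}
With high probability the following hold.
\begin{enumerate}
\item The initial gradient satisfies $\|\nabla\C_p(\theta(0))\|_2=\Omega(P_1\sigma_\theta\sqrt n)$.
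\item For all $0\le t\le T_*$, we have $\C_p(\theta(t))>\C_p^{\rm unif}$.
\item For all $n\le t\le T_*$ and every distribution $p'$ on $\{0,1\}^n$,
\[
\big|\C_{p'}(\theta(t))-\C_{p'}^{\rm unif}\big|+\|\nabla\C_{p'}(\theta(t))\|_2\le t^{-2/5}.
\]
\end{enumerate}
\end{theorem}

For polynomial bandwidth, part 1 says that the flow starts outside the plateau. A small gradient for $p$ alone could indicate convergence. Part 3 holds for every $p'$, so it says that the loss has stopped responding to the parameters, whatever the data.

The failure is not caused by limited expressivity. By \eqref{eq:f}, each class contains targets that the circuit represents exactly, with all unlisted angles zero.
\begin{enumerate}
\item \textbf{A Single String (I):} the point mass at $1^n$ is produced by $\phi_{i0}=\pi$.
\item \textbf{Parity Checks (II):} independent triples of even parity are produced by two gates with $\phi=\pi/2$ in each triple.
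\item \textbf{The GHZ Distribution (III):} for even $n$, the equal mixture of $0^n$ and $1^n$ is produced by $\phi_{ik}=\pi/2$ on all two-qubit gates.
\end{enumerate}
For $\sigma^2=\Theta(n)$, the first and third examples have $\C_p^{\rm unif}=\Omega(1)$, so the loss stays a constant above its minimum.

For balanced targets the data-independent term does supply a gradient, as \cite{deluca} anticipates. Theorem~\ref{thm:plateau} shows that this gradient points into the plateau.

\subsection{Sharp Training Time and Mitigation}
Let $T$ be the first time at which some bit of the model equals $1$ with probability at least $1/2$. For a target in class I, every marginal is on the wrong side of $1/2$ before time $T$.

\begin{theorem}[Sharp Crossing Time]\label{thm:time}
For every target in class I, with high probability,
\[
\ln T=(1+o(1))\,\frac{n}{8\ln n}.
\]
\end{theorem}

The constant comes from the largest initial angle. A marginal reaches $1/2$ only when some $|\phi_{ik}|$ reaches $\pi/2$. Since $\max|g_{ik}|\approx2\sqrt{\ln n}$, the typical angle is then $1/(2\sqrt{\ln n})$. By that point the factors $u_i$, which set the speed of the flow, have fallen to about $e^{-n/(8\ln n)}$.

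\begin{theorem}[Fan-In Scaling of the Learning Rate]\label{thm:rate}
Let $p$ be a product distribution in class I. If the learning rate of the two-qubit gates in \eqref{eq:flow} is divided by $n$, then $T=O(\ln n)$ with high probability.
\end{theorem}

Theorems~\ref{thm:time} and~\ref{thm:rate} apply to the same circuit, target and initial point. Slowing down most of the parameters therefore gives a nearly exponential speedup. Scaling learning rates with width is standard for classical networks \cite{yang}, and this comparison gives a reason to do the same with the quantum fan-in.

\section{Conclusion and Future Work}
For the targets studied here, the Gaussian fan-in rule postpones the barren plateau but does not avoid it. Gradient flow restores the variance that the rule removed, and smaller steps do not help.

The results concern exact gradient flow from a centered Gaussian. They do not cover Adam, stochastic gradients, a mean comparable to $\sigma_\theta$, or the unbiased and data-dependent centers of \cite{lerch}. We do not claim that the horizons for classes II and III are optimal, and Theorem~\ref{thm:rate} is not a convergence guarantee. Natural next steps are targets with biases of both signs and architectures of intermediate fan-in.

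\newpage
\appendix
\section{Proofs}
\subsection{Notation and Stopping Time}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Set $g_{ii}=0$, $m=|a|$, and
\[
u_a=\prod_{i\in a}u_i,\qquad\ell_i=-\ln u_i,\qquad\ell=\min_{i\in[n]}\ell_i,\qquad U=e^{-\ell}.
\]
Define the growth rates and their product approximations by
\[
\gamma_i=\sum_{a\ni i}w^{m-1}(f_a-\pi_a)f_a,\qquad\gamma_i^0(u)=\sum_{a\ni i}w^{m-1}(u_a-\pi_a)u_a,\qquad\gamma_0=0.
\]
With $r_0=4n\sigma_\theta^2$, define for $0\le i\le n$
\[
d_i(t)=r_0^{1/4}\exp\int_0^t\gamma_i,\qquad r(t)=\max_{s\le t,\;j\in[n]}d_j(s)^4,\qquad\alpha_i=d_i^2/\sqrt r\le1.
\]
The symmetric matrix $\Delta(t)$ is defined by
\begin{equation}\label{eq:ansatz}
\sin\phi_{ik}=\frac{d_id_k}{\sqrt n}(g_{ik}+\Delta_{ik})=\sqrt{\frac{r\alpha_i\alpha_k}n}\,(g_{ik}+\Delta_{ik}).
\end{equation}
We will show that $\Delta$ stays small and that $\alpha_i\approx1$ for $i\in[n]$ once $r$ is large.

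Put $r_c=n/(4\ln n)$. In classes I, II and III let $r_*$ be $1.02\,r_c$, $(1-\delta/2)r_c$ and $c_1n^{1/4}$ respectively. Let $\zeta=n^{-1/2}\ln^{1.1}n$ in classes I and II, and $\zeta=n^{-1/4}$ in class III. Let $\tau>0$ be the first time at which one of the following fails:
\begin{gather}
\max|\phi_{ik}|<\pi/2,\qquad r<r_*,\label{eq:exit}\\
\|\Delta\|_F+\sqrt n\max|\Delta_{ik}|<\zeta\sqrt n,\qquad\max_{i\in[n]}\ln\frac1{\alpha_i}<M\Big(\frac1{1+r}+\zeta\Big).\label{eq:boot}
\end{gather}
We choose the constant $M$ first, then $c_1\le1$, and then take $n$ large. The constants in $c$, $O$, $\lesssim$ and $\asymp$ may depend on $A$ and $\kappa$. They depend on $M$ only when it appears as a subscript. Terms written $o(\cdot)$ may depend on $M$ and are uniform in time. All estimates along the flow are for $t<\tau$.

\subsection{Auxiliary Lemmas}
\begin{lemma}[Outward Drift]\label{lem:drift}
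Let $u\in[0,1]^n$ and $U=\max_ju_j$. Then $|\gamma_k^0|\lesssim u_kU^{\nu-1}$ for all $k$. If $u_i=U$, then $\gamma_i^0+\min(0,\gamma_k^0)\gtrsim U^\nu$ for all $k$.
\end{lemma}
\begin{proof}
Let $\xi_j=(-1)^{x_j}$ with $x\sim p$. Then $\gamma_k^0=u_k^2V_k-u_k\E[\xi_kY]$, where
\[
V_k=\prod_{j\ne k}(1+wu_j^2),\qquad Y=\prod_{j\ne k}(1+wu_j\xi_j).
\]
The variable $Y$ lies between the two numbers $\prod_{j\ne k}(1\pm wu_j)$. Their midpoint $Y_0$ lies in $[1,e]$. Half their difference is at most $\sinh s$, where $s=w\sum_{j\ne k}u_j\le\frac34U$. Cauchy--Schwarz gives $s^2\le V_k-1$, so $\sinh s\le s(1+s^2)\le\frac34UV_k$. Since $\pi_k\le0$,
\[
\big|\gamma_k^0-u_k^2V_k-|\pi_k|Y_0u_k\big|\le\tfrac34u_kUV_k.
\]
This proves the first claim. It also gives $\gamma_k^0\ge-\frac9{64}U^2V_k$ and $\gamma_i^0\ge\frac14U^2V_i+|\pi_i|U$. The second claim follows because $V_k\le(1+w)V_i$.
\end{proof}

Call a gate \emph{heavy} if $|g_{ik}|>1.9\sqrt{\ln n}$. Let $L\subseteq[n]$ be the set of qubits that touch no heavy gate, and let $\tilde g$ be $g$ with its heavy entries set to zero. For $0<r\le1.02\,r_c$ put
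\[
\phi^r_{ik}=\arcsin\big(\sqrt{r/n}\,\tilde g_{ik}\big),\qquad h(s)=-\tfrac12\ln(1-s^2),\qquad\Lambda(r)=n\,\E\,h(\sin\phi^r_{12}).
\]
Here $|\sin\phi^r_{ik}|\le0.96$. Hence $\Lambda(r)=(\frac12+o(1))r$ and $0\le\Lambda'\lesssim1$.

\begin{lemma}[Typical Initialization]\label{lem:random}
With high probability the following hold for all indices and all $r\le1.02\,r_c$.
\begin{enumerate}
\item[(a)] $\max|g_{ik}|=(2+o(1))\sqrt{\ln n}$. No one-qubit gate is heavy, no two heavy gates share a qubit, and $|L|\ge n-n^{1/5}$.
\item[(b)] $\|g\|\lesssim\sqrt n$, $\sum_kg_{ik}^6\lesssim n$, and $\sum_kg_{ik}g_{jk}=n\mathbf 1_{i=j}+O(\sqrt{n\ln n})$. At least $cn$ indices $k\in L$ have $|g_{ik}|,|g_{jk}|\in[1,2]$.
\item[(c)] $\sum_{k\in L}h(\sin\phi^r_{ik})=\Lambda(r)+O(r\sqrt{\ln n/n})$.
\item[(d)] The matrix $(\tan\phi^r_{ik})$ has operator norm $O(\sqrt r)$.
\item[(e)] If $r\ge1$, $1\le m\le n/\ln n$ and $z\in\{\pm1\}^a$, then at least $cn$ indices $k\in L\setminus a$ have $\sin^2y_k^r\ge c\min(mr/n,1)$, where $y_k^r=\sum_{j\in a}z_j\phi^r_{jk}$.
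\end{enumerate}
\end{lemma}
\begin{proof}
The first claim of (a) is the usual law for a maximum of $\Theta(n^2)$ Gaussians. The others follow from Markov's inequality, since a gate is heavy with probability at most $n^{-1.805}$.

A symmetric matrix of order $n$ whose entries are independent up to symmetry, centered, and of subgaussian norm at most $s$ has norm $O(s\sqrt n)$ with probability $1-4e^{-n}$ \cite{vershynin}. This gives the norm bounds in (b) and (d) for fixed $r$. The sixth-power bound fails in a given row with probability $O(n^{-2})$, by the fourth moment inequality. The rest of (b), and (c) for fixed $r$, follow from Bernstein's inequality, with failure probability below any fixed power of $n$. For (c) we use $h(\sin\phi^r_{ik})\lesssim rg_{ik}^2/n$. Dropping the columns outside $L$ changes these sums by less than the stated errors.

For (e), fix $a,z,r$ and put $v=\min(mr/n,1)$. The variables $y_k^r$ with $k\notin a$ are independent, and
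\[
\E\sin^2y_k^r=\tfrac12\Big(1-\big(1-\tfrac{2r}n\E\tilde g_{12}^2\big)^m\Big)\gtrsim v,\qquad\E\sin^4y_k^r\le\min\big(1,\E(y_k^r)^4\big)\lesssim v^2.
\]
The Paley--Zygmund and Chernoff inequalities give $cn$ good indices with probability $1-e^{-cn}$. Only $o(n)$ of them lie outside $L$, and there are $e^{o(n)}$ pairs $(a,z)$.

Finally, take a union bound over a grid in $r$ of spacing $n^{-5}$. After dividing (c) by $r$ and (d) by $\sqrt r$, all the quantities are $O(n^2)$-Lipschitz in $r$.
\end{proof}

From now on we assume these events, and the argument is deterministic. Let $\Phi=(\phi_{jk})_{j\in[n],\,0\le k\le n}$, $K=\Phi\Phi^{\mathsf T}$ and $\chi=r/\sqrt n$. By \eqref{eq:ansatz}, $|\phi_{ik}|\lesssim\sqrt{r/n}\,(|g_{ik}|+1)$, and gates that are not heavy have $|\sin\phi_{ik}|\le0.97$. Every row and column of $\Phi$ therefore satisfies
\begin{equation}\label{eq:mom}
\sum|\phi_{ik}|^q\lesssim n(r/n)^{q/2}\qquad(1\le q\le6).
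\end{equation}
We also have
\begin{equation}\label{eq:gram}
\|\Phi\|\lesssim\sqrt r\,(1+\chi),\qquad K_{jl}=r\mathbf 1_{j=l}+O_M(1+\zeta r+\chi^2).
\end{equation}
Indeed, replacing $\phi$ by $\sin\phi$ changes $\Phi$ by $O(\sqrt r\chi)$ in Frobenius norm, and changes $K_{jl}$ by $O(\chi^2)$. The matrix of sines has norm $O(\sqrt r)$. In its Gram matrix, removing $\Delta$ and column $0$ costs $O(\zeta r)$, and replacing each $\alpha_i$ by $1$ costs $O_M(1+\zeta r)$. Lemma~\ref{lem:random}(b) then applies. Note that $\zeta r+\chi^2$ is always $o(r)$, and is at most $2$ in class III.

Since $\ell_i=\sum_kh(\sin\phi_{ik})$,
\begin{equation}\label{eq:ell}
\ell\gtrsim r\min_{j\in[n]}\alpha_j^2\gtrsim_Mr,\qquad\ell_i\lesssim r\alpha_i,\qquad\ell_i=\tfrac12K_{ii}+O(\chi^2).
\end{equation}
The last two statements hold for $i\in L$, and for all $i$ when $r\le\sqrt n$. It follows that $\ell=r/2+O_M(1)+o(r)$. Thus $U\gtrsim_Me^{-0.51r}$, and in class III $u_i\asymp_Me^{-r/2}$ for all $i$.

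The next lemma excludes resonances, in which most $y_k$ fall near multiples of $\pi$. This is needed because a single large parity of moderate weight would outweigh the exponentially small one-bit terms. Let $E_a$ be the maximum of $u_a$ and of all the products $\prod_{l\notin a\cup\{k\}}|\cos y_l|$, over $z$ and $k$. It bounds $|\Psi_a|$, $|f_a|$ and $|\partial f_a/\partial\phi_{ik}|$.

\begin{lemma}[No Resonances]\label{lem:env}
There is $D=D(M)$ such that $E_a\le D^m\sqrt{m!}\;e^{-0.45r\min(m,3)}$ for all $a\ne\emptyset$. In class III, also $E_a\lesssim_Me^{-r}$ for $m=2$.
\end{lemma}
\begin{proof}
For all real $y$ we have $|\cos y|\le\exp(-y^2/2+y^4/4)$. For bounded $m$, \eqref{eq:mom} and \eqref{eq:gram} therefore give
\[
E_a\le\exp\big(-mr/2+O_{M,m}(1+\zeta r+\chi^2)\big).
\]
This proves the lemma for bounded $m$. It also bounds $u_a$ for all $m$, by keeping three factors.

It remains to bound the cosine products for $m$ above a constant. They are at most $1$, and we may enlarge $D$. So we may assume that $r\ge r_2$ for a large constant $r_2(M)$, that $m\le r$, and that $m!\le e^{4r}$. The last condition gives $m\lesssim n/\ln^2n$.

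Put $\beta_j=\frac12\ln(1/\alpha_j)$ and $b=\max_{j\in[n]}\beta_j\lesssim_M1/r+\zeta$. For $k\in L$, Taylor expansion of \eqref{eq:ansatz} gives
\[
\phi_{jk}=\phi^r_{jk}-(\beta_j+\beta_k)\tan\phi^r_{jk}+O\Big(\sqrt{r/n}\,\big(b^2|g_{jk}|+|\Delta_{jk}|\big)\Big).
\]
Apply Lemma~\ref{lem:random}(d) to the middle term and the triangle inequality over $j\in a$ to the last. On the coordinates in $L$ we get
\[
\|y-y^r\|\lesssim\sqrt{mr}\,(b+b^2\sqrt m+\zeta)\lesssim_M\sqrt{mr}\,(1/r+\zeta+\zeta^2\sqrt m).
\]
In classes I and II, $\zeta+\zeta^2\sqrt m\lesssim n^{-1/2}\ln^{1.2}n$ and $\sqrt{mr}\lesssim n/\ln^{1.5}n$. In class III, $\zeta+\zeta^2\sqrt m=o(1)$ and $mr\le n$. Using $m\le r$ for the term $1/r$, we obtain in every class
\[
\|y-y^r\|\lesssim_M\big(1/r_2+o(1)\big)\sqrt{\min(mr,n)}.
\]
For large $r_2$, at least half of the indices in Lemma~\ref{lem:random}(e) thus satisfy $\sin^2y_k\ge\frac c4\min(mr/n,1)$. Each cosine product is then at most $\exp(-c'\min(mr,n))$. Since $r=o(n)$, this is at most $e^{-2r}$ once $m\ge2/c'$.
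\end{proof}

Let $E$ be $e^{-0.9r}$, $e^{-1.35r}$ and $e^{-r}$ in classes I, II and III respectively. Lemma~\ref{lem:env} gives $(|\pi_a|+E_a)E_a\lesssim_MD^m\sqrt{m!}\,E$ for $m\ge2$. In class II this uses $\pi_a=0$ for $m=2$. Since $w\le1/n$, every set $J$ with $1\le|J|\le4$ satisfies
\begin{equation}\label{eq:sum}
\sum_{a\supseteq J,\;m\ge2}w^{m-1}m^3(|\pi_a|+E_a)E_a\lesssim_MEn^{1-|J|}.
\end{equation}
Put $\mathcal E=E(1+r)(1+\chi)^3$. Then
\begin{equation}\label{eq:err}
\mathcal E\lesssim_MU^\nu e^{-r/4}\ \text{ in classes I and II},\qquad\mathcal E\lesssim_MU^\nu(1+r)\ \text{ in class III}.
\end{equation}
In particular, $\mathcal E/\sqrt n=o(U^\nu)$.

\begin{lemma}[Approximate Conservation Law]\label{lem:cons}
We have $\|\dot\Delta\|_F+\sqrt n\max|\dot\Delta_{ik}|\lesssim_M\mathcal E$ and $|\gamma_i-\gamma_i^0(u)|\lesssim_M\mathcal E/\sqrt n$.
\end{lemma}
\begin{proof}
We first show that
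\begin{equation}\label{eq:prod}
|\Psi_a-u_a|\lesssim E_a\Big(\sum_{j\ne l\in a}|K_{jl}|+m^3\chi\Big).
\end{equation}
This is trivial unless $m^3\chi$ is below a small constant. By \eqref{eq:mom} we have $\max\phi_{jk}^2\lesssim\chi$, so in that case all $|y_k|\le1$ and $\sum_{k\in a}y_k^2\lesssim m^3\chi$. Expanding $\ln\cos$ gives
\[
\ln\Psi_a=-\tfrac12\sum_{j,l\in a}z_jz_lK_{jl}+O(m^3\chi),\qquad\ln u_a=-\tfrac12\sum_{j\in a}K_{jj}+O(m^3\chi).
\]
Both $\Psi_a$ and $u_a$ lie in $(0,E_a]$, so \eqref{eq:prod} follows.

Put $\rho=\chi(1+\chi)^2$. Each row of $K$ has norm at most $\|\Phi\|^2\lesssim\rho\sqrt n$, so $\frac1n\sum_l|K_{jl}|\lesssim\rho$. Now \eqref{eq:sum} and \eqref{eq:prod} give
\[
|\gamma_i-\gamma_i^0|\le\sum_{a\ni i,\;m\ge2}w^{m-1}|f_a-u_a|\,|f_a+u_a-\pi_a|\lesssim_ME\rho\le\mathcal E/\sqrt n.
\]
Define $B_{ii}=0$ and $B_{ij}=\sum_{a\ni i,j}w^{m-1}(f_a-\pi_a)\E_z[z_iz_j\Psi_a]$. Since $\E_z[z_iz_ju_a]=0$, the same argument gives $|B_{ij}|\lesssim_ME(|K_{ij}|+\rho)/n$. Each row of $B$ thus has norm $O_M(E\rho/\sqrt n)$.

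Differentiating \eqref{eq:f} gives
\begin{align}
\dot\phi_{ik}&=(u_i-\pi_i)u_i\tan\phi_{ik}+G_{ik}+(i\leftrightarrow k),\label{eq:phidot}\\
G_{ik}&=\sum_{a\ni i,\;a\not\ni k,\;m\ge2}w^{m-1}(f_a-\pi_a)\,\E_z\Big[z_i\sin y_k\prod_{l\notin a\cup\{k\}}\cos y_l\Big],\notag
\end{align}
where the exchanged terms are absent if $k=0$. By \eqref{eq:sum}, $|G_{ik}|\lesssim_ME$.

In $G_{ik}$ substitute $\sin y_k=y_k\cos y_k+O(m^2\sum_{j\in a}|\phi_{jk}|^3)$. The main term of the expectation becomes $\E_z[z_iy_k\Psi_a]$. Extend the sum of these main terms to the sets containing both $i$ and $k$. Applying \eqref{eq:sum} to both errors, we get
\[
G_{ik}=\gamma_i'\phi_{ik}+(B\Phi)_{ik}+R_{ik},\qquad|R_{ik}|\lesssim_ME\Big(v_{ik}+\frac1n\sum_jv_{jk}\Big).
\]
Here $\gamma_i'=\gamma_i-(u_i-\pi_i)u_i=O_M(E)$ and $v_{jk}=|\phi_{jk}|^3+|\phi_{jk}|/n$. Therefore
\begin{align}
\tfrac d{dt}\sin\phi_{ik}&=(\gamma_i+\gamma_k)\sin\phi_{ik}+e_{ik},\label{eq:sdot}\\
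e_{ik}&=\gamma_i'(\phi_{ik}\cos\phi_{ik}-\sin\phi_{ik})+\big((B\Phi)_{ik}+R_{ik}\big)\cos\phi_{ik}+(i\leftrightarrow k).\notag
\end{align}
By \eqref{eq:mom} and $\max|\phi_{ik}|\lesssim\sqrt{r\ln n/n}$, we have $\|v\|_F+\sqrt n\max v_{ik}\lesssim(1+r)\sqrt{r/n}$. Each row of $B\Phi$ has norm $O_M(E\rho\|\Phi\|/\sqrt n)$. Together these give
\begin{equation}\label{eq:e}
\|e\|_F+\sqrt n\max|e_{ik}|\lesssim_M\mathcal E\sqrt{r/n}.
\end{equation}
Every term in the bound for $e_{i0}$ contains a factor $\phi_{j0}$, and $|\phi_{j0}|\lesssim\sqrt{r\alpha_0/n}\,(|g_{j0}|+1)$. So \eqref{eq:e} holds for column $0$ with an extra factor $\sqrt{\alpha_0}$. The lemma follows because $\dot\Delta_{ik}=e_{ik}\sqrt{n/(r\alpha_i\alpha_k)}$ and $\alpha_i\gtrsim_M1$ for $i\in[n]$.
\end{proof}

\subsection{Proof of Theorem 1 - Training Rescales the Initialization}
We show that \eqref{eq:boot} cannot fail at time $\tau$, and then solve for $r(t)$. The functions $\ell$ and $r$ are locally Lipschitz, and inequalities for their derivatives are meant almost everywhere.

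\paragraph{Step 1: Two differential inequalities.}
Let $u_i=U$ and $\Sigma=\sum_k\tan^2\phi_{ik}$. Then $\Sigma\ge2\ell\gtrsim_Mr$. From \eqref{eq:sdot} and $\sec\phi\le1+|\tan\phi|$,
\[
\dot\ell_i\ge\sum_k(\gamma_i+\gamma_k)\tan^2\phi_{ik}-\|e\|_F\sqrt\Sigma-\Sigma\max|e_{jk}|.
\]
The last two terms are $o(U^\nu\Sigma)$ by \eqref{eq:e}. Lemmas~\ref{lem:drift} and~\ref{lem:cons} give
\begin{equation}\label{eq:ldot}
\dot\ell_i\gtrsim\Sigma\,U^\nu,\qquad\text{and hence}\qquad\dot\ell\gtrsim\ell\,U^\nu.
\end{equation}
Next, either $\dot r=0$, or some $j\in[n]$ with $\alpha_j=1$ satisfies
\begin{equation}\label{eq:rdot}
\dot r=4\gamma_jr\lesssim r\big(e^{-(\ell_j-\ell)}+o(1)\big)U^\nu.
\end{equation}
The constants in both inequalities are independent of $M$.

\paragraph{Step 2: Leaving the identity.}
Let $r_1$ be a small constant, and let $t_1$ be the first time with $r\ge r_1$, or $\tau$ if that comes earlier. Before $t_1$ we have $1-u_i\lesssim r$ for all $i$. Since $\gamma_i^0$ is $O(1)$-Lipschitz in the maximum norm,
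\[
\gamma_i=\gamma_i^0(\mathbf 1)+O(r)+O_M(n^{-1/2}).
\]
Lemma~\ref{lem:drift} gives $\gamma_i^0(\mathbf 1)\asymp1$, so $r$ grows exponentially. Hence $t_1\lesssim\ln(1+1/r_0)\lesssim\ln n$ and $\int_0^{t_1}r\lesssim1$.

Each option of Definition~\ref{def:ass} gives $t_1|\gamma_i^0(\mathbf 1)-\gamma_k^0(\mathbf 1)|\lesssim1$. Under the first, $t_1\lesssim1$. Under the second, the rates are equal. Under the third, $\gamma_i^0(\mathbf 1)=1-\pi_i+O(1/\ln n)$. It follows that $\ln(1/\alpha_i)\lesssim1$ up to time $t_1$ for all $i\in[n]$.

Steps 3 and 4 concern $t_1\le t<\tau$. At $t_1$ we have $r\asymp\ell\asymp1$ by \eqref{eq:ell}. By \eqref{eq:ldot} and \eqref{eq:rdot}, $\frac d{dt}\ln r\lesssim\frac d{dt}\ln\ell$. So there is a constant $q$, independent of $M$, such that
\begin{equation}\label{eq:poly}
\ell\gtrsim1,\qquad r\lesssim\ell^q.
\end{equation}

\paragraph{Step 3: A Lyapunov function.}
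Let $\Xi=\Lambda(r)-\ell$. We claim that
\begin{equation}\label{eq:xi}
\Xi\le M_0(1+\zeta r)
\end{equation}
for a constant $M_0$ independent of $M$.

Let $\ell_i'\le\ell_i$ be the sum of $h(\sin\phi_{ik})$ over the gates at $i$ that are not heavy. Put $\omega=1-\min_{k\in L}\alpha_k$, and define the stochastic matrix $Q_{ik}=g_{ik}^2/\sum_{l\in L}g_{il}^2$ for $i\in[n]$ and $k\in L$. In $\ell_i'$, removing $\Delta$ and the columns outside $L$ costs $O(\zeta r)$. For $x\in[0,1]$ and $|s|\le0.96$ we have $h(\sqrt x\,s)=h(s)-\frac12(1-x)(s^2+O(s^4))$. Lemma~\ref{lem:random}(b,c) therefore gives
\begin{equation}\label{eq:lprime}
\ell_i'=\Lambda(r)-\tfrac r2\big(1-\alpha_i(Q\alpha)_i\big)+O(\zeta r)+o\big((\omega+1-\alpha_i)r\big).
\end{equation}

Suppose $\alpha_j=1$. We bound the gap $\ell_j-\ell$ in two ways. First, \eqref{eq:lprime} gives
\[
\ell_j-\ell\ge\Xi-\omega r-O(\zeta r).
\]
Second, take $i\in L$ with $\alpha_i=1-\omega$. By Lemma~\ref{lem:random}(b), rows $i$ and $j$ of $Q$ both dominate $c$ times a common probability vector on $L$. Let $\bar\alpha\ge\alpha_i$ be the mean of $\alpha$ under that vector. Then
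\[
(Q\alpha)_j-\alpha_i(Q\alpha)_i\ge c\bar\alpha+(1-c)\alpha_i-\alpha_i(c\bar\alpha+1-c)=c\bar\alpha\omega\ge c\alpha_i\omega.
\]
We have $\alpha_i\gtrsim_M1$ and $\ell\le\ell_i=\ell_i'\lesssim r\alpha_i$. So \eqref{eq:lprime} yields
\[
\ell_j-\ell\ge\ell_j'-\ell_i'\ge c\,\ell\omega-O(\zeta r).
\]

Now suppose $\Xi\ge M_0(1+\zeta r)$ with $M_0$ large. Use the first bound if $\omega r\le\Xi/2$, and the second otherwise. Since $r\le3(\ell+\Xi)$ and $\zeta r=o(\ell)$, both cases give $\ell_j-\ell\ge c\min(\ell,\Xi)$. By \eqref{eq:ldot} and \eqref{eq:rdot},
\[
\dot\Xi\le\ell\,U^\nu\Big[O\big((1+\Xi/\ell)\,e^{-c\min(\ell,\Xi)}\big)+o(1)-c\Big].
\]
By \eqref{eq:poly}, $M_0\le\Xi\le r\lesssim\ell^q$. The first term in the bracket therefore tends to $0$ as $M_0\to\infty$, and $\dot\Xi<0$ for large $M_0$. Since $r$ is nondecreasing and $\Xi(t_1)\lesssim1$, this proves \eqref{eq:xi}.

\paragraph{Step 4: All qubits grow together.}
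Apply \eqref{eq:lprime} to $i\in L$ with $\alpha_i=1-\omega$. Since $\ell_i'\ge\ell$, \eqref{eq:xi} gives $\omega r\lesssim1+\zeta r$. Consequently, every $i\in[n]$ satisfies
\[
\ell_i'\le\ell-\tfrac r3(1-\alpha_i)+M_1(1+\zeta r),
\]
with $M_1$ independent of $M$. Suppose that
\begin{equation}\label{eq:lag}
1-\alpha_i>3(M_1+1)(1/r+\zeta).
\end{equation}
Then $\ell_i'\le\ell-1-\zeta r$. Since $\ell_i\ge\ell$, qubit $i$ has a heavy gate $ik$, necessarily unique, with $h(\sin\phi_{ik})\ge1+\zeta r$. This forces $|\sin\phi_{ik}|\ge0.9$ and hence $r\gtrsim n/\ln n$, which is impossible in class III. In the other classes it follows that $\zeta r\ge\sqrt n$ and $|\sin\phi_{ik}|=1-o(1)$. This is impossible in class II, where $\sin^2\phi_{ik}\le1-\delta/2+o(1)$.

In class I, both tangent terms of \eqref{eq:phidot} have the sign of $\phi_{ik}$, so
\[
\tfrac d{dt}|\phi_{ik}|\ge\kappa\,e^{-\ell_i'}|\sin\phi_{ik}|-O_M(E)\gtrsim Ue^{\sqrt n}.
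\]
Since $|\phi_{ik}|<\pi/2$, any time interval on which \eqref{eq:lag} holds has $\int U\,dt\lesssim e^{-\sqrt n}$. Both $\ln\alpha_i$ and $\ln r$ change at rate $O(U)$, so they move by $O(e^{-\sqrt n})$ on it. A maximal such interval cannot start at $t_1$, where $r\asymp1$, so it starts with equality in \eqref{eq:lag}.

In every class we conclude that $1-\alpha_i\lesssim1/r+\zeta$. For bounded $r$, \eqref{eq:ell} and \eqref{eq:poly} give $\alpha_i\gtrsim\ell/r\gtrsim1$. Together with Step 2, this proves
\[
\ln\frac1{\alpha_i}\le M_2\Big(\frac1{1+r}+\zeta\Big)\qquad(t<\tau)
\]
with $M_2$ independent of $M$. We fix $M=2M_2$. The second condition of \eqref{eq:boot} then still holds at $\tau$. From here on, constants may depend on $M$.

\paragraph{Step 5: The initial draw is preserved.}
Initially $|\Delta_{ik}|\lesssim|g_{ik}|^3/n$, so $\|\Delta\|_F+\sqrt n\max|\Delta_{ik}|\lesssim1$. By Lemma~\ref{lem:cons}, this quantity grows by at most $O(\int\mathcal E\,dt)$. The interval $[0,t_1]$ contributes $O(\ln n)$. Afterwards $\ell\asymp r\gtrsim1$, and \eqref{eq:ldot} gives $U^\nu dt\lesssim d\ell/\ell$. By \eqref{eq:err}, the remaining integral is $O(1)$ in classes I and II, and $O(r_*)$ in class III.

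For small enough $c_1$, the total is at most $\zeta\sqrt n/2$ in every class. So the first condition of \eqref{eq:boot} also holds at $\tau$, and only \eqref{eq:exit} can fail.

\paragraph{Step 6: The clock.}
After $t_1$, \eqref{eq:ldot} gives $\frac d{dt}e^{\nu\ell}\gtrsim1$, so $t\le t_1+O(e^{\nu\ell})$. In particular $\tau$ is finite. Recall that $\ell=r/2+O(1)+o(r)$. For any fixed small $\varepsilon>0$, \eqref{eq:rdot} gives $\dot r\lesssim_\varepsilon e^{-(\nu/2-\varepsilon)r}$, so $e^{(\nu/2-\varepsilon)r}\lesssim_\varepsilon1+t$. These two bounds imply
\begin{equation}\label{eq:clock}
r(t)=\big(2/\nu+o(1)\big)\ln t\qquad(n\le t\le\tau).
\end{equation}

By \eqref{eq:ansatz}, \eqref{eq:boot} and Lemma~\ref{lem:random}(a), $\max\sin^2\phi_{ik}\le(1+o(1))\,r/r_c$, with asymptotic equality when $r\ge\ln n$. In classes II and III no angle reaches $\pi/2$, and so $r(\tau)=r_*$. In class I, $r$ cannot reach $1.02\,r_c$, and so
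\begin{equation}\label{eq:end}
\max|\phi_{ik}(\tau)|=\pi/2,\qquad r(\tau)=(1+o(1))\,r_c.
\end{equation}
In all classes $\ln\tau\ge(\nu/2-o(1))\,r(\tau)$. With $c_*=c_1/2$, this gives $\tau>T_*$.

Substituting \eqref{eq:clock} and \eqref{eq:boot} into \eqref{eq:ansatz} proves the formula for the two-qubit gates. For the one-qubit gates, $d_0=r_0^{1/4}$ gives $|\phi_{i0}|\lesssim(rr_0)^{1/4}\sqrt{\ln n/n}=o(n^{-1/5})$. \qed

\subsection{Proof of Theorem 2 - Self-Induced Barren Plateau}
At $t=0$ we have $U\gtrsim1$. Since $\dot\ell_i=\sum_k\dot\phi_{ik}\tan\phi_{ik}$, Cauchy--Schwarz and \eqref{eq:ldot} give $\|\nabla_\phi F\|\gtrsim\sqrt\Sigma\gtrsim\sqrt{r_0}$. Part 1 follows from $\nabla_\theta\C_p=4P_1\nabla_\phi F$.

The loss is nonincreasing along the flow. For part 2 it therefore suffices to show $F>0$ at time $T_*$, when $r\gtrsim n^{1/4}$. In classes I and II, \eqref{eq:sum} and \eqref{eq:err} give
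\[
F=\sum_i\big(\tfrac12u_i^2-\pi_iu_i\big)+O(nE)\ge U^\nu\big(c-O(ne^{-r/4})\big)>0.
\]
In class III, \eqref{eq:prod} gives $w\sum_{i<j}|f_{\{i,j\}}-u_iu_j|\lesssim n\rho e^{-r}=o(ne^{-r})$. By Lemma~\ref{lem:env}, the terms with $m\ge3$ contribute $O(ne^{-1.35r})$. Since $nw\le3/4$ and $u_i\asymp e^{-r/2}$,
\[
F\ge\tfrac12\sum_iu_i^2-w\sum_{i<j}u_iu_j-o(ne^{-r})\ge\tfrac18\sum_iu_i^2-o(ne^{-r})>0.
\]

For part 3, use $P_\sigma(a)\le n^{-m}$ and Lemma~\ref{lem:env}. For every $p'$,
\[
|\C_{p'}-\C_{p'}^{\rm unif}|\le3\sum_{a\ne\emptyset}n^{-m}E_a\lesssim e^{-0.45r},\qquad
\Big|\frac{\partial\C_{p'}}{\partial\theta_{ik}}\Big|\le8\sum_{a\cap\{i,k\}\ne\emptyset}n^{-m}E_a\lesssim\frac{e^{-0.45r}}n.
\]
There are at most $n^2$ parameters, and $r\ge(1-o(1))\ln t$ by \eqref{eq:clock}. The claimed bound follows for large $n$. \qed

\subsection{Proof of Theorem 3 - Sharp Crossing Time}
Before $\tau$ all $|\phi_{ik}|<\pi/2$, so all $u_i>0$. By \eqref{eq:end}, some $u_i$ vanishes at $\tau$. Hence $T=\tau$. Equations \eqref{eq:clock} and \eqref{eq:end} with $\nu=1$ give $\ln T=(\frac12+o(1))\,r_c$. \qed

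\subsection{Proof of Theorem 4 - Fan-In Scaling of the Learning Rate}
Let $\varphi$ and $\psi$ be the largest $|\phi_{ik}|$ over two-qubit and one-qubit gates respectively. For a two-qubit gate, \eqref{eq:f} gives $|\partial f_a/\partial\phi_{ik}|\le m\varphi$, and so $|\partial F/\partial\phi_{ik}|\lesssim\varphi$. Up to time $\ln^2n$, each such angle therefore moves by $O(\varphi(0)\ln^2n/n)$, where $\varphi(0)\lesssim\sqrt{\ln n/n}$.

During this period, Lemma~\ref{lem:random}(b) shows that the Gram matrix of the two-qubit angles has diagonal entries $O(1)$ and off-diagonal entries $o(1)$. The fourth powers in each row sum to $O(1/n)$. Hence $b_i:=\prod_{k\ge1}\cos\phi_{ik}\gtrsim1$. The proof of \eqref{eq:prod}, with column $0$ omitted, gives
\[
\prod_{k\in[n]\setminus a}\cos y_k=\prod_{j\in a}b_j+o(m^3).
\]
We also have $|\sin y_0|\le m\psi$, and
\[
\E_z\cos y_0=\prod_{j\in a}\cos\phi_{j0},\qquad\E_z[z_i\sin y_0]=\sin\phi_{i0}\prod_{j\in a\setminus\{i\}}\cos\phi_{j0}.
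\]
Summing over $a\ni i$ with $\pi_a=\prod_{j\in a}\pi_j$ gives
\[
\dot\phi_{i0}=b_i\sin\phi_{i0}\Big[u_i\prod_{j\ne i}(1+wu_j^2)-\pi_i\prod_{j\ne i}(1+wu_j\pi_j)\Big]+o(\psi).
\]
Before time $T$ the bracket is at least $\kappa(1-nw)\ge\kappa/4$, and $\psi<\pi/2$. Thus $\dot\psi\gtrsim\psi$. With high probability $\psi(0)\ge n^{-A/2}$, so $T=O(\ln n)$. \qed

\end{document}
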